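# Quantum Hypothesis Selection in Fidelity with Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ known quantum states and copies of an unknown one, we want to describe a state whose infidelity to the unknown state is comparable to that of the best of the $n$. The number of copies must not depend on the dimension. We show that the optimal approximation factor is $2$, and that it is $2+\sqrt2$ if one of the $n$ states has to be selected. Any larger factor is attained, up to an additive error $\epsilon$, with $O(\ln^2(n/\epsilon)/\epsilon)$ copies. For the factor $20$ we obtain the optimal number of copies, $O((\ln n)/\epsilon)$.

## 1 INTRODUCTION

We study agnostic hypothesis selection for quantum states. Learner knows states $\sigma_1,\dots,\sigma_n$, the hypotheses, and receives copies of an arbitrary state $\rho$. Learner measures the copies and announces a state $\hat\sigma$. The loss is the infidelity $b(\rho,\hat\sigma)=1-F(\rho,\hat\sigma)$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For commuting states this is the squared Hellinger distance. The benchmark is $\mathrm{opt}=\min_i b(\rho,\sigma_i)$.

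The fidelity to a pure hypothesis can be estimated directly. The fidelity to a mixed hypothesis cannot, unless the number of copies grows with the dimension. One therefore looks for dimension-free bounds of the form $b(\rho,\hat\sigma)\le A\cdot\mathrm{opt}+\epsilon$, and asks for the infimum of the attainable factors $A$.

For classical distributions and total variation, the factor is $3$ if a hypothesis must be selected and $2$ otherwise (Yatracos, 1985; Bousquet et al., 2019). For quantum states and trace distance, Bădescu and O'Donnell (2021) obtained the factor $3.01$. Converted to infidelity, their result gives only

$$b(\rho,\hat\sigma)\le O(\sqrt{\mathrm{opt}})+\epsilon, \qquad (1)$$

with a number of copies that grows as $\epsilon^{-2}$. For two classical hypotheses and the squared Hellinger distance, Modak et al. (2025) proved that selection requires a factor of at least $2+\sqrt2$, whereas the test of Baraud (2011) gives $3+2\sqrt2$. They left the exact value open and raised the quantum version of the problem.

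Our main results (Theorems 2 and 3) settle the quantum problem for any number of hypotheses. For every $\gamma>0$, Learner can find a mixture $\hat\sigma$ of the hypotheses and a single hypothesis $\sigma_j$ with

$$b(\rho,\hat\sigma)\le(2+\gamma)\,\mathrm{opt}+\epsilon,\qquad b(\rho,\sigma_j)\le(2+\sqrt2+\gamma)\,\mathrm{opt}+\epsilon,$$

using $O_\gamma(\ln^2(n/\epsilon)/\epsilon)$ copies at constant confidence. Neither constant can be lowered, even for commuting states. So noncommutativity has no cost in the approximation factor.

The proofs rest on two operator inequalities for the fidelity (Lemmas 6 and 7). They provide observables that sum to zero and that detect a hypothesis much better than Learner's answer. Learner then chooses an answer against which none of these observables gains.

Section 2 fixes the notation. Section 3 contains the algorithms, the upper and lower bounds, and a comparison with earlier work. The observables are constructed in Section 4 and the measurements in Section 5.

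## 2 NOTATION AND SETUP

All spaces are finite-dimensional. A state is a positive semidefinite operator of trace one, and an observable is a Hermitian operator. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms, and $\Delta_n$ for the probability simplex. The letters $C,c$ stand for positive absolute constants. Throughout, $n\ge2$, $\gamma,\epsilon,\delta\in(0,1/2]$, and

$$\alpha=2+\sqrt2 .$$

---
**Protocol 1** Quantum Hypothesis Selection

1. States $\sigma_1,\dots,\sigma_n$ and a number $m$ are announced.
2. Nature secretly chooses a state $\rho$.
3. Learner performs a measurement on $\rho^{\otimes m}$.
4. Learner announces a state $\hat\sigma$ and suffers the loss $b(\rho,\hat\sigma)$.

---

A strategy is *proper* if $\hat\sigma$ is always one of the hypotheses. We define $F$ by the same formula for all positive semidefinite operators, and use these standard facts (Bhatia, 1997; Watrous, 2018).

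- **(F1)** $F$ is jointly concave and does not decrease under channels. On states, $\sqrt b$ is a metric.
- **(F2)** $F(A^*A,SS^*)=\|AS\|_1$. By Hölder's inequality, $F(\rho,\sigma)^2\le\operatorname{tr}(\rho X^{-1})\operatorname{tr}(\sigma X)$ for all $X\succ0$.
- **(F3)** $\operatorname{tr}\sqrt\rho\sqrt\sigma$ is jointly concave. On states it lies between $F(\rho,\sigma)^2$ and $F(\rho,\sigma)$.
- **(F4)** The logarithm is operator monotone and operator concave. The relative entropy $\operatorname{tr}A(\ln A-\ln B)$ is jointly convex and homogeneous, hence subadditive in $(A,B)$.

We also need a consequence of the triangle inequality. Let $x=b(\rho,\sigma)$, $y=b(\rho,\tau)$ and $D=b(\sigma,\tau)$. Then

$$y\ge(\alpha+\gamma)x\quad\Longrightarrow\quad y\le5D\ \text{ and }\ y-\alpha x\ge\gamma D/15. \qquad (2)$$

Indeed, $\sqrt D$ lies between $(1-\alpha^{-1/2})\sqrt y$ and $(1+\alpha^{-1/2})\sqrt y$, so $y/5\le D\le3y$. Moreover, $y-\alpha x\ge\gamma y/(\alpha+\gamma)\ge\gamma y/5$.

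## 3 ALGORITHMS AND BOUNDS

This section derives the bounds from lemmas that are proved in Sections 4 and 5.

### 3.1 BALANCED BETS

Think of an observable as a bet whose payoff is the result of measuring it. A *balanced family of bets* on states $\tau_1,\dots,\tau_k$ consists of observables $T_1,\dots,T_k$ such that

$$\sum_aT_a=0,\qquad \operatorname{tr}\rho T_a\ge-4\,b(\rho,\tau_a)\quad\text{for all }a\text{ and all states }\rho .$$

For such a family put $B(\rho)=\sum_ab(\rho,\tau_a)$. We use three kinds of balanced families, supplied by Lemmas 6 and 8. The inequalities below hold for all states $\rho$.

*Pairs.* There are bets $R_{ij}=-R_{ji}$ with

$$\operatorname{tr}\rho R_{ij}\ge b(\rho,\sigma_j)-\alpha\,b(\rho,\sigma_i). \qquad (3)$$

*Paths.* For any states $\tau_0,\dots,\tau_k$ there is a balanced family with

$$\operatorname{tr}\rho T_0\ge-\alpha\,b(\rho,\tau_0),\qquad \operatorname{tr}\rho T_a\ge b(\rho,\tau_{a-1})-\alpha\,b(\rho,\tau_a)\quad(1\le a\le k). \qquad (4)$$

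*Mixtures.* For any invertible states $\tau_1,\dots,\tau_k$ with average $\pi$ there is a balanced family of the form $T_a=T(\tau_a,\pi)$ with

$$F(\rho,\tau_a)^2\le F(\rho,\pi)\,(1+\operatorname{tr}\rho T_a). \qquad (5)$$

For two hypotheses a single bet suffices, and the copies can be measured one at a time.

**Theorem 1.** *Let $D=b(\sigma_1,\sigma_2)>0$. Measure $R_{12}$ on each of $m$ copies. Select $\sigma_1$ if the sum of the results is positive, and $\sigma_2$ otherwise. If one of the two infidelities is at least $\alpha+\gamma$ times the other, the closer hypothesis is selected with probability at least $1-e^{-c\gamma^2Dm}$.*

*Proof.* Suppose that $\sigma_1$ is closer; the other case is symmetric. By (2) and (3), each result has mean at least $\gamma D/15$, and $B(\rho)\le10D$. By Lemma 9 each result has absolute value at most $8$ and second moment at most $CD$. Bernstein's inequality gives the claim. □

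With many hypotheses there are many bets, which do not commute. Lemma 11 evaluates all of them together. Given $N$ balanced families of size at most $k$ and parameters $\eta,\epsilon'\in(0,1]$, it uses

$$O\Big(\frac{k}{\eta\epsilon'}\,\ln\frac{2kN}{\epsilon'}\,\ln\frac{2kN}{\epsilon'\delta}\Big) \qquad (6)$$

copies and returns the description of a state $u$. With probability at least $1-\delta$, every bet $T$ of every family satisfies

$$|\operatorname{tr}uT-\operatorname{tr}\rho T|\le\eta B(\rho)+\epsilon', \qquad (7)$$

where $B$ refers to that family. We call $u$ an $(\eta,\epsilon')$-*proxy*. It need not be close to $\rho$.

### 3.2 BOUNDS WITH OPTIMAL FACTORS

Algorithm 1 chooses its mixture by defensive forecasting. It uses the finite case of Levin's lemma (see Chernov and Vovk, 2010, Lemma 4):

*If $q:\Delta_n\times\{1,\dots,n\}\to\mathbb R$ is continuous and $\sum_iw_iq(w,i)\le0$ for all $w$, then some $w$ satisfies $q(w,i)\le0$ for all $i$.*

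---
**Algorithm 1** Defensive Mixture

1. Set $k=\lceil\gamma^{-2}\rceil$ and $\eta=\gamma/(k+1)$.
2. Obtain an $(\eta,\epsilon)$-proxy $u$ for all pair families and for the mixture families of all $k$-tuples of hypotheses, with repetitions allowed.
3. For $w\in\Delta_n$, let $J_2,\dots,J_k$ be independent with law $w$, and define
$$\pi_i=\frac{\sigma_i+\sigma_{J_2}+\dots+\sigma_{J_k}}k,\qquad q(w,i)=\mathrm E\operatorname{tr}u\big(T(\sigma_i,\pi_i)+\gamma R_{iJ_2}\big).$$
4. Find $w$ such that $q(w,i)\le0$ for all $i$.
5. Output $\hat\sigma=\sum_jw_j\sigma_j$.

---

**Theorem 2.** *There is a strategy that uses at most*

$$\frac{C}{\gamma^{C}\epsilon}\,\ln\frac n\epsilon\,\ln\frac n{\epsilon\delta} \qquad (8)$$

*copies and, for every $\rho$, with probability at least $1-\delta$ outputs a mixture of the hypotheses with*

$$b(\rho,\hat\sigma)\le(1+\gamma)(2\,\mathrm{opt}-\mathrm{opt}^2)+\epsilon .$$

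*Proof.* We may assume that the hypotheses are invertible. Indeed, mixing them with the maximally mixed state with weight $\zeta$ changes all relevant infidelities by $O(\sqrt\zeta)$, and $\zeta$ can be arbitrarily small.

If $i$ also has law $w$, independently of the $J_a$, then $i,J_2,\dots,J_k$ are exchangeable. Each family sums to zero, so $\sum_iw_iq(w,i)=0$. By Levin's lemma, step 4 has a solution. The number of copies follows from (6) with $N\le n^k+n^2$.

Assume (7), let $i$ be a best hypothesis, and put $\beta=\sum_jw_jb(\rho,\sigma_j)$. From (7) and (3),

$$\mathrm E\operatorname{tr}\rho T(\sigma_i,\pi_i)\le\mathrm E\operatorname{tr}uT(\sigma_i,\pi_i)+\eta(\mathrm{opt}+k\beta)+\epsilon,$$

$$\mathrm E\operatorname{tr}uR_{iJ_2}\ge\beta-\alpha\,\mathrm{opt}-\eta(\mathrm{opt}+\beta)-\epsilon .$$

Combine these with $q(w,i)\le0$. The coefficient of $\beta$ is $-\gamma+\gamma\eta+k\eta\le0$, and therefore

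$$\mathrm E\operatorname{tr}\rho T(\sigma_i,\pi_i)\le5\gamma\,\mathrm{opt}+2\epsilon .$$

Let $\theta=1-\mathrm{opt}>0$. Since $1/(1+x)\ge1-x$ for $x>-1$, inequality (5) gives $F(\rho,\pi_i)\ge\theta^2(1-\operatorname{tr}\rho T(\sigma_i,\pi_i))$. Put $\bar\pi=\mathrm E\pi_i=\sigma_i/k+(1-1/k)\hat\sigma$. Concavity of $F$ and the inequality $\mathrm{opt}\le1-\theta^2$ yield

$$b(\rho,\bar\pi)\le y:=(1+5\gamma)(1-\theta^2)+2\epsilon .$$

It remains to remove $\sigma_i$ from $\bar\pi$. By concavity, $b(\hat\sigma,\bar\pi)\le b(\hat\sigma,\sigma_i)/k$. As $\mathrm{opt}\le y$, the triangle inequality gives

$$\sqrt{b(\rho,\hat\sigma)}\le\sqrt y+\gamma\big(\sqrt{b(\rho,\hat\sigma)}+\sqrt y\big).$$

Hence $b(\rho,\hat\sigma)\le y(1+\gamma)^2/(1-\gamma)^2$. Finally, $1-\theta^2=2\,\mathrm{opt}-\mathrm{opt}^2$, and it suffices to run the algorithm with $\gamma$ and $\epsilon$ divided by an absolute constant. □

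In terms of fidelity, Learner can come arbitrarily close to the square of $\max_iF(\rho,\sigma_i)$. This guarantee is informative even when all hypotheses are far from $\rho$.

**Theorem 3.** *There is a proper strategy that uses at most (8) copies and, for every $\rho$, with probability at least $1-\delta$ selects $j$ with*

$$b(\rho,\sigma_j)\le(2+\sqrt2+\gamma)\,\mathrm{opt}+\epsilon .$$

*Proof.* Let $k=\lceil600/\gamma\rceil$ and $\eta=\gamma/(2400k^4)$. Obtain an $(\eta,\eta\epsilon)$-proxy $u$ for the path families of all $n^{k+1}$ sequences of hypotheses. By (6), this takes at most (8) copies.

Call a state $\rho'$ *compatible* if all the inequalities (7) hold with $\rho'$ in place of $\rho$. Say that $i$ *challenges* $j$ if some compatible $\rho'$ satisfies

$$b(\rho',\sigma_j)>(\alpha+\gamma)\,b(\rho',\sigma_i)+\epsilon .$$

Learner selects an unchallenged $j$. This gives the required bound whenever $\rho$ is compatible. So we only have to show that such a $j$ exists.

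If it does not, there is a cycle of challenges. Start at a link of this cycle whose endpoints have the smallest infidelity, and follow the cycle for $k$ steps, going round repeatedly if necessary. We obtain hypotheses $\tau_0,\dots,\tau_k$ such that $\tau_a$ challenges $\tau_{a-1}$, as witnessed by a compatible state $\rho_a$. Put $D_a=b(\tau_a,\tau_{a-1})$ and $D=\max_aD_a$. By construction, $D_1=\min_aD_a$.

By (2), we have $\epsilon<b(\rho_a,\tau_{a-1})\le5D_a$. By (2) and (4), the bets of this path satisfy

$$\operatorname{tr}\rho_1T_0>-20D_1,\qquad\operatorname{tr}\rho_aT_a\ge\gamma D_a/15\quad(a\ge1).$$

The triangle inequality along the path gives $B(\rho_a)\le(k+1)(k+3)^2D\le32k^3D$. Replacing a witness by $u$ therefore changes each of these $k+1$ means by at most $37\eta k^3D$. Since $\sum_aD_a\ge(kD_1+D)/2$,

$$0=\sum_{a=0}^k\operatorname{tr}uT_a>\Big(\frac{\gamma k}{30}-20\Big)D_1+\Big(\frac\gamma{30}-74\eta k^4\Big)D\ge0,$$

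which is a contradiction. □

### 3.3 BOUND WITH OPTIMAL RATE

With a larger factor, the extra logarithms in (8) disappear. The hypotheses may also have unequal weights, in which case $n$ does not enter the bound.

**Theorem 4.** *Let $p_1,\dots,p_n>0$ have sum one. For every $m\ge1$ there is a proper strategy using $m$ copies whose choice $J$ satisfies, for every $\rho$,*

$$\mathrm E\,b(\rho,\sigma_J)\le\min_i\Big\{20\,b(\rho,\sigma_i)+\frac{24}m\ln\frac1{p_i}\Big\}.$$

*Proof.* By continuity and the minimax principle of Section 5, it suffices to prove the bound on average over a known, finitely supported random pair $(\rho,\Lambda)$. Here $\rho$ is invertible and $\Lambda$ plays the role of $i$.

Let $\bar b=\mathrm E\,b(\rho,\sigma_\Lambda)$. The entropy $H$ of $\Lambda$ is at most $\mathrm E\ln(1/p_\Lambda)$. Lemma 12, the triangle inequality and Minkowski's inequality give

$$\sqrt{\mathrm E\,b(\rho,\sigma_J)}\le\big(1+\sqrt{32/3}\big)\sqrt{\bar b}+\sqrt{2H/m}.$$

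Now square both sides, using $(x+y)^2\le\frac{12}{11}x^2+12y^2$. □

### 3.4 DISCUSSION OF BOUNDS

The factors in Theorems 1–3 are optimal. Part (b) below is due to Modak et al. (2025). Both parts use the birthday argument of Chan et al. (2014) and Bousquet et al. (2019).

**Theorem 5.** *Let $0<r<k$ be integers, $\varphi=r/k$ and $n=\binom kr$. For all $m$ and $\zeta>0$ there are $n$ commuting hypotheses with the following properties.*

*(a) For every strategy using $m$ copies, some $\rho$ has $\mathrm{opt}\le1-\sqrt\varphi$ and $\mathrm E\,b(\rho,\hat\sigma)\ge1-\varphi-\zeta$.*

*(b) If $k=2$, then for every proper strategy using $m$ copies, some $\rho$ has $\mathrm{opt}\le1/\alpha$, while $b(\rho,\hat\sigma)\ge1-\zeta$ with probability at least $1/2-\zeta$.*

*Proof.* Take $k$ blocks, each consisting of $M$ groups of $M$ cells. All hypotheses and inputs are diagonal in the basis of cells. A measurement is then a randomized function of $m$ sampled cells. By (F1), we may also assume that $\hat\sigma$ is diagonal.

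For each set $S$ of $r$ blocks, let $\sigma_S$ be uniform on these blocks. Choose $S$ uniformly at random, and let $\rho$ give mass $1/(kM)$ to every group. Inside $S$ this mass is spread evenly. Outside $S$ it is placed on one cell, chosen uniformly and independently in each group. Then $F(\rho,\sigma_S)=\sqrt\varphi$.

With probability at least $1-m^2/M$, the samples fall into distinct groups. Given this event, $S$ is uniform and independent of the samples, and hence of $\hat\sigma$. If $x_a$ is the mass of block $a$ under $\hat\sigma$, the blocks in $S$ contribute at most $\sum_{a\in S}\sqrt{x_a/k}$ to $F(\rho,\hat\sigma)$. The mean of this sum over $S$ is at most $\varphi$.

Outside $S$, the sampled groups contribute at most $\sqrt{m/M}$ by Cauchy–Schwarz. In the other groups the chosen cell is still uniform given $S$ and the samples, so they contribute at most $M^{-1/2}$ in expectation. Taking $M$ large proves (a).

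For (b), note that $1-1/\sqrt2=1/\alpha$. The other hypothesis has fidelity $(2M)^{-1/2}$ to $\rho$, and it is selected with probability at least $(1-m^2/M)/2$. □

Part (a) shows that the whole curve $2\,\mathrm{opt}-\mathrm{opt}^2$ is optimal. In particular, so is the factor $2$, since $(1-\varphi)/(1-\sqrt\varphi)\to2$ as $\varphi\to1$. For $m\ge\ln n$, the order $(\ln n)/m$ in Theorem 4 is necessary already for classical distributions with $\mathrm{opt}=0$, by the usual application of Assouad's lemma to about $\ln n$ atoms.

The closest quantum result is the trace-distance theorem of Bădescu and O'Donnell (2021). The trace distance lies between $b$ and $\sqrt{2b}$, so a better factor in that distance would still convert only to (1). We know of no earlier dimension-free bound that is linear in $\mathrm{opt}$ for general mixed hypotheses. For the sample complexity of the classical problem in total variation, see Bousquet et al. (2021) and Kale et al. (2026).

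Two features of Algorithm 1 have classical precedents. For commuting states, the condition $\operatorname{tr}\rho T(\sigma_i,\pi)\le0$ for all $i$ describes the reverse information projection (Li, 1999). Comparing one candidate with a random tuple resembles the stable lotteries of Cheng et al. (2020).

**Remark 1.** We do not obtain the optimal factors and the optimal number of copies simultaneously. The product of logarithms in (8) comes only from Lemma 10, and any improvement of that lemma carries over. We have not optimized the power of $\gamma$. The measurements in Theorems 2–4 act jointly on many copies, and we make no claim of computational efficiency.

## 4 CONSTRUCTION OF BETS

### 4.1 MIXTURES

For an invertible state $\pi$, define

$$\mathcal L_\pi(Y)=2\int_0^\infty e^{-s\pi}Ye^{-s\pi}\,ds,\qquad T(\tau,\pi)=\tfrac12\big(\mathcal L_\pi(\tau)-I\big).$$

The linear map $\mathcal L_\pi$ preserves positivity and is self-adjoint for the trace inner product. Integration of a derivative shows that $\mathcal L_\pi(\pi X+X\pi)=2X$. In particular, $\mathcal L_\pi(\pi)=I$.

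**Lemma 6.** *If $\pi$ is the average of invertible states $\tau_1,\dots,\tau_k$, the bets $T_a=T(\tau_a,\pi)$ form a balanced family and satisfy (5).*

*Proof.* The bets sum to zero by linearity. By continuity we may assume that $\rho$ is invertible. Let

$$X=\pi^{-1/2}(\pi^{1/2}\rho\,\pi^{1/2})^{1/2}\pi^{-1/2}.$$

Then $X\succ0$, $X\pi X=\rho$, and $\operatorname{tr}\rho X^{-1}=\operatorname{tr}\pi X=F(\rho,\pi)$. So (F2) gives $F(\rho,\tau_a)^2\le F(\rho,\pi)\operatorname{tr}\tau_aX$. By positivity,

$$0\preceq\mathcal L_\pi\big((X-I)\pi(X-I)\big)=\mathcal L_\pi(\rho)-2X+I .$$

Taking the trace against $\tau_a$ and using self-adjointness gives $\operatorname{tr}\tau_aX\le1+\operatorname{tr}\rho T_a$. This proves (5). Finally, (5) implies $\operatorname{tr}\rho T_a\ge F(\rho,\tau_a)^2-1\ge-2b(\rho,\tau_a)$. □

### 4.2 PAIRS AND PATHS

The constant $\alpha$ comes from the following inequality.

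**Lemma 7.** *Let $u,\sigma$ be states, and let $0\preceq\rho_1\preceq u$ and $0\preceq\rho_2\preceq u$. Then*

$$\alpha F(\rho_1,\sigma)-F(\rho_2,\sigma)\le(\alpha-1)\Big(1+\frac{\operatorname{tr}\rho_1-\operatorname{tr}\rho_2}2\Big).$$

*Proof.* Write $\rho_a=\sqrt uM_a\sqrt u$ with $0\preceq M_a\preceq I$, and put

$$P_a=\begin{pmatrix}M_a&\sqrt{M_a-M_a^2}\\ \sqrt{M_a-M_a^2}&I-M_a\end{pmatrix},\qquad A=\begin{pmatrix}\sqrt u\\0\end{pmatrix}.$$

The $P_a$ are orthogonal projections, $\|A\|_2=1$, and $A^*P_aA=\rho_a$. By (F2), $F(\rho_a,\sigma)=\|P_aA\sqrt\sigma\|_1$.

We claim that there is an operator $W$ with $\|W\|\le1/\alpha$ such that $G=P_1-WP_2$ satisfies

$$G^*G\preceq\tfrac12(I+P_1-P_2). \qquad (9)$$

By Jordan's lemma, the space is an orthogonal sum of irreducible subspaces of dimension one or two that are invariant under both projections. We define $W$ on each of them.

In dimension one, take $W=1/\alpha$ if $P_1=P_2=1$, and $W=0$ otherwise. Then (9) holds because $1-1/\alpha=1/\sqrt2$.

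In dimension two, there is an orthonormal basis $e,e'$ with $P_2=ee^*$ and $P_1=ff^*$, where $f=xe+\sqrt{1-x^2}\,e'$ and $0<x<1$. Put $t=1/(2+\sqrt2x)$ and $W=tx\,fe^*$, so that $\|W\|=tx\le1/\alpha$. Then $G^*G=vv^*$, where

$$v=f-txe=(1-t)f+t\sqrt{1-x^2}\,e'.$$

The squares of the last two coefficients have sum

$$\frac{(1+\sqrt2x)^2+1-x^2}{(2+\sqrt2x)^2}=\frac12 .$$

By Cauchy–Schwarz, $vv^*\preceq\frac12(ff^*+e'e'^*)$, which is (9).

With $d=\operatorname{tr}\rho_1-\operatorname{tr}\rho_2$, we conclude that

$$F(\rho_1,\sigma)-\frac{F(\rho_2,\sigma)}\alpha\le\|GA\sqrt\sigma\|_1\le\|GA\|_2\le\sqrt{\frac{1+d}2}\le\frac{1+d/2}{\sqrt2}.$$

Multiply by $\alpha$ and use $\alpha/\sqrt2=\alpha-1$. □

**Lemma 8.** *There exist balanced families satisfying (3) and (4).*

*Proof.* We majorize the right-hand sides of (3) and (4) by concave functions, show that these have a nonpositive sum, and then linearize them. For states $\sigma,\tau,u$ put

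$$\Psi_{\sigma,\tau}(u)=\min_{\|W\|\le1}\big\|\sqrt u(\alpha\sqrt\sigma-\sqrt\tau W)\big\|_1-(\alpha-1).$$

By (F1) and (F2), this is a minimum of concave functions of $u$, so it is concave. The triangle inequality gives $\Psi_{\sigma,\tau}(u)\ge b(u,\tau)-\alpha b(u,\sigma)$.

Write $\|Y\|_1=\max_{\|Z\|\le1}\operatorname{Re}\operatorname{tr}ZY$ and exchange the minimum and the maximum. The exchange is valid because the expression is affine in each variable and both sets are compact and convex. Putting $\rho'=\sqrt uZ^*Z\sqrt u$, we obtain

$$\begin{aligned}\Psi_{\sigma,\tau}(u)+\alpha-1&=\max_{\|Z\|\le1}\big\{\alpha\operatorname{Re}\operatorname{tr}Z\sqrt u\sqrt\sigma-\|Z\sqrt u\sqrt\tau\|_1\big\}\\&\le\max_{0\preceq\rho'\preceq u}\{\alpha F(\rho',\sigma)-F(\rho',\tau)\}.\end{aligned} \qquad (10)$$

Let $h(\rho')=(\alpha-1)(1-\operatorname{tr}\rho')/2$, and define the potential

$$g_u(\sigma)=\max_{0\preceq\rho'\preceq u}\{1-F(\rho',\sigma)-h(\rho')\}.$$

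For all $0\preceq\rho'\preceq u$,

$$\alpha F(\rho',\sigma)\le\alpha-g_u(\sigma)-h(\rho'),\qquad -F(\rho',\tau)\le g_u(\tau)-1+h(\rho').$$

The first inequality is Lemma 7 with $\rho_1=\rho'$ and with $\rho_2$ a maximizer in the definition of $g_u(\sigma)$. The second follows from the definition of $g_u(\tau)$. Adding them and using (10), and separately taking $\rho'=u$ in each, we get

$$\Psi_{\sigma,\tau}(u)\le g_u(\tau)-g_u(\sigma),\qquad0\le g_u(\sigma)\le\alpha\,b(u,\sigma).$$

The potential telescopes. Hence, for every state $u$,

$$\Psi_{\sigma_i,\sigma_j}(u)+\Psi_{\sigma_j,\sigma_i}(u)\le0,\qquad-\alpha\,b(u,\tau_0)+\sum_{a=1}^k\Psi_{\tau_a,\tau_{a-1}}(u)\le0. \qquad (11)$$

Let $\psi_a$ be the terms of either sum in (11). They are finite concave functions with the same domain, the set of states. The formula for the conjugate of a sum (Rockafellar, 1970, Theorem 16.4) gives Hermitian $Y_a$ with $\sum_aY_a=0$ such that the numbers $c_a=\sup_u(\psi_a(u)+\operatorname{tr}uY_a)$ satisfy $\sum_ac_a=\sup_u\sum_a\psi_a(u)\le0$. Increase one $c_a$ to make the sum zero, and set $T_a=c_aI-Y_a$. Then $\sum_aT_a=0$ and $\operatorname{tr}\rho T_a\ge\psi_a(\rho)$ for every state $\rho$.

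This gives (4). Applied to each pair $i<j$, with $R_{ii}=0$, it gives (3). The families are balanced because $\alpha\le4$. □

### 4.3 VARIANCE OF BETS

The dependence on $1/\epsilon$ in (8) is nearly linear because balanced bets automatically have small variance near their states.

**Lemma 9.** *Every member $T$ of a balanced family of size $k$ satisfies $\|T\|\le4k$ and $\operatorname{tr}\rho T^2\le640\,kB(\rho)$ for all states $\rho$.*

*Proof.* Since the family sums to zero, $|\operatorname{tr}\rho'T|\le4B(\rho')\le4k$ for every state $\rho'$. This gives the norm bound. Put $\mu=\operatorname{tr}\rho T$, $v=\operatorname{tr}\rho T^2$ and $s=1/(16k)$, and consider the state

$$\rho'=(I+sT)\rho(I+sT)/z,\qquad z=1+2s\mu+s^2v\le2 .$$

By (F2), $F(\rho,\rho')\ge(1+s\mu)/\sqrt z$, whence $b(\rho,\rho')\le1-F(\rho,\rho')^2\le s^2v/z$. By (F1), $B(\rho')\le2B(\rho)+2k\,b(\rho,\rho')$. Therefore

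$$\mu+sv\le\mu+2sv+s^2\operatorname{tr}\rho T^3=z\operatorname{tr}\rho'T\le8zB(\rho)+8ks^2v\le16B(\rho)+sv/2 .$$

As $\mu\ge-4B(\rho)$, it follows that $v\le40B(\rho)/s$. □

## 5 MEASUREMENTS

We use the following *minimax principle*. Measurements with a fixed finite set of outcomes form a compact convex set. Suppose that we have a family of affine losses on this set, and that every finite convex combination of them can be made nonpositive. Then one measurement makes all of them nonpositive. For a finite family this is the minimax theorem, and the general case follows by compactness.

Accordingly, fix a distribution $P$ on finitely many atoms $x$, each with an invertible state $\rho_x$ and a label $\lambda(x)$. Write $(\rho,\Lambda)$ for the random state and label, and discard labels of probability zero. Put

$$S_\lambda^{(t)}=\sum_{x:\lambda(x)=\lambda}P(x)\rho_x^{\otimes t},\qquad S^{(t)}=\sum_\lambda S^{(t)}_\lambda,\qquad H_t=\sum_\lambda\operatorname{tr}S_\lambda^{(t)}\big(\ln S^{(t)}-\ln S^{(t)}_\lambda\big).$$

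Here $H_0=H$ is the entropy of $\Lambda$, and $H_t\ge0$ by (F4). So the differences $d_t=H_t-H_{t+1}$ satisfy

$$d_0+\dots+d_{m-1}\le H. \qquad (12)$$

For a fixed $t$, we write $S_\lambda,S$ for the operators on $t$ copies and $Q_\lambda,Q$ for those on $t+1$ copies. Operators on $t$ copies are extended by the identity on the last copy where needed. Since $S_\lambda$ is a partial trace of $Q_\lambda$,

$$d_t=\sum_\lambda\operatorname{tr}Q_\lambda(\ln Q_\lambda-\ln Q-\ln S_\lambda+\ln S). \qquad (13)$$

### 5.1 PROXY STATES

The next lemma is a dimension-free form of shadow tomography (Aaronson, 2018), and we claim no novelty for it. For dimension-free bounds through minimax and pretty-good measurements, see Jeronimo et al. (2026). We include a proof, which uses the measurement of Beigi and Tomamichel (2023).

A *question* is an operator $0\preceq E\preceq I$. A list of answers is *valid* for a state $\omega$ if it says yes whenever $\operatorname{tr}\omega E\ge0.99$ and no whenever $\operatorname{tr}\omega E\le0.01$.

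**Lemma 10.** *For any $N$ questions, $O(\ln(2N)\ln(2N/\delta))$ copies of an unknown state suffice to produce valid answers with probability at least $1-\delta$.*

*Proof.* A label $\lambda$ is a question $E$ together with an answer. Let $E_\lambda$ be $E$ for yes and $I-E$ for no. We show that $m=\lceil20\ln(2N)\rceil$ copies suffice to give each required answer with probability at least $2/3$. Majority voting over $O(\ln(2N/\delta))$ repetitions and a union bound then finish the proof.

By continuity and the minimax principle, it suffices to succeed on average over a distribution $P$ as above whose atoms satisfy $\operatorname{tr}\rho_xE_{\lambda(x)}\ge0.98$. Choose $t$ uniformly from $\{0,\dots,m-1\}$ and measure $t$ copies with

$$M_x=\int_0^\infty(S+sI)^{-1}P(x)\rho_x^{\otimes t}(S+sI)^{-1}\,ds .$$

These operators are positive and sum to $I$. Let $(\rho',\Lambda')$ be the state and label of the observed atom. Answer each question $E$ with yes with probability $\operatorname{tr}\rho'E$. The joint law $P(x)\operatorname{tr}(\rho_x^{\otimes t}M_{x'})$ is symmetric in $x$ and $x'$. Hence the success probability for this $t$ is

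$$a_t=\mathrm E\operatorname{tr}\rho'E_\Lambda=\mathrm E\operatorname{tr}\rho E_{\Lambda'}=\operatorname{tr}\Big(Q\sum_xM_x\otimes E_{\lambda(x)}\Big).$$

Let $X_\lambda=I+E_\lambda/2$ and $Z=\sum_\lambda S_\lambda\otimes X_\lambda$. Apply subadditivity of relative entropy to the pairs $(Q_\lambda,S_\lambda\otimes X_\lambda)$. By (13), this gives

$$d_t\ge\mathrm E\operatorname{tr}\rho\ln X_\Lambda-\operatorname{tr}Q(\ln Z-\ln S).$$

We have $\ln X_\lambda\succeq\ln(3/2)E_\lambda$. By operator concavity, the logarithm lies below its tangent at $S\otimes I$, which means that

$$\ln Z-\ln S\preceq\tfrac12\sum_xM_x\otimes E_{\lambda(x)}.$$

Thus $d_t\ge0.98\ln(3/2)-a_t/2$. By (12) and $H\le\ln(2N)$, the average of the $a_t$ is at least $0.79-0.1>2/3$. □

**Lemma 11.** *For $N$ balanced families of size at most $k$, a state $u$ satisfying (7) with probability at least $1-\delta$ can be found with the number of copies given by (6).*

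*Proof.* Let $K=4k$, $\kappa=\eta/(2560k)$, $\epsilon_0=\epsilon'/6$ and $\ell=\lceil25/(\kappa\epsilon_0)\rceil$. Consider the observables $Y=T$ and $Y=T^2/K$ for all the bets $T$. By Lemma 9 their norms are at most $K$.

For each $Y$ and each multiple $a$ of $\epsilon_0$ in $[-K,K]$, form the following question on $\ell$ copies: is the average result of measuring $Y$ on each copy at least $a$? There are at most $100k^2N/\epsilon'$ questions. Apply Lemma 10 to $\rho^{\otimes\ell}$, which takes the number of copies in (6). Output any $u$ such that the answers are valid for $u^{\otimes\ell}$, or an arbitrary state if there is none. Assume from now on that the answers are valid for $\rho^{\otimes\ell}$, so that such a $u$ exists.

For a state $\omega$ put $e_\omega=\kappa\operatorname{tr}\omega Y^2+\epsilon_0$. Since $e_\omega^2\ge100\operatorname{tr}(\omega Y^2)/\ell$, Chebyshev's inequality shows that the average result is within $e_\omega$ of $\operatorname{tr}\omega Y$ with probability at least $0.99$. Consequently,

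$$|\operatorname{tr}uY-\operatorname{tr}\rho Y|\le e_u+e_\rho+\epsilon_0, \qquad (14)$$

since otherwise some threshold $a$ would require opposite answers for $u$ and $\rho$.

Let $v_\omega=\operatorname{tr}\omega T^2$. For $Y=T^2/K$ we have $Y^2\preceq T^2$. As $K\kappa\le1/2$, inequality (14) gives $v_u\le3v_\rho+6K\epsilon_0$. Now (14) with $Y=T$, followed by Lemma 9, gives

$$|\operatorname{tr}uT-\operatorname{tr}\rho T|\le4\kappa v_\rho+6\epsilon_0\le\eta B(\rho)+\epsilon'.\qquad\square$$

### 5.2 ROTATED PRETTY-GOOD MEASUREMENTS

Theorem 4 avoids the repetitions of Lemma 10. The analytic function in the following proof adapts the interpolation argument of Junge et al. (2018).

**Lemma 12.** *Let the labels be indices of hypotheses, and let $\bar b=\mathrm E\,b(\rho,\sigma_\Lambda)$. There is a measurement on $m$ copies whose outcome $J$ satisfies*

$$\sqrt{\mathrm E\,b(\sigma_\Lambda,\sigma_J)}\le\sqrt{32\bar b/3}+\sqrt{2H/m}.$$

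*Proof.* Draw $t$ uniformly from $\{0,\dots,m-1\}$. Independently draw $s$ from the logistic density $\nu(s)=\pi/(1+\cosh2\pi s)$, where $\pi$ now denotes the number. This density is symmetric and has variance $1/12$. Put $z=\frac12+\mathrm is$ and

$$K_j=S_j^zS^{-z},\qquad K_j'=S^{-z}S_j^z .$$

Then $\sum_jK_j^*K_j=\sum_jK_j'K_j'^*=I$. Measure $t$ copies with the operators $K_j^*K_j$. Given $t$ and $s$, the probability that $(\Lambda,J)=(i,j)$ is $\|Y_{ij}\|_2^2$, where

$$Y_{ij}=K_jS_i^z=S_j^zK_i'.$$

Define two nonnegative errors by

$$e(s)^2=\sum_i\|Q_i^z-K_iQ^z\|_2^2,\qquad r(s)^2=\sum_i\|Q_i^z-S_i^z\otimes\sigma_i^z\|_2^2,$$

with the convention $0^z=0$. Taking adjoints shows that $\sum_i\|Q_i^z-Q^zK_i'\|_2^2=e(-s)^2$. Consider the following five arrays of operators, indexed by $(i,j)$:

$$Y_{ij}\otimes\sigma_i^z,\qquad K_jQ_i^z,\qquad K_jQ^zK_i',\qquad Q_j^zK_i',\qquad Y_{ij}\otimes\sigma_j^z .$$

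In the norm $(\sum_{i,j}\|\cdot\|_2^2)^{1/2}$, the distances between consecutive arrays are $r(s)$, $e(-s)$, $e(s)$ and $r(s)$. Therefore

$$\Big(\mathrm E\big[\|\sigma_\Lambda^z-\sigma_J^z\|_2^2\,\big|\,t,s\big]\Big)^{1/2}\le2r(s)+e(s)+e(-s). \qquad (15)$$

For numbers $x,y\ge0$ we have $|\sqrt x-\sqrt y|\le|x^z-y^z|\le|2z|\,|\sqrt x-\sqrt y|$. Expanding in the two eigenbases gives the same inequalities for positive semidefinite operators in the norm $\|\cdot\|_2$. By (F3), it follows that $\|\sigma_i^z-\sigma_j^z\|_2^2\ge2b(\sigma_i,\sigma_j)$, and that

$$r(s)^2\le2|2z|^2\Big(1-\sum_i\operatorname{tr}\sqrt{Q_i}\sqrt{S_i\otimes\sigma_i}\Big)\le2|2z|^2\big(1-\mathrm E\operatorname{tr}\sqrt\rho\sqrt{\sigma_\Lambda}\big)\le4|2z|^2\,\bar b .$$

The middle step uses joint concavity and homogeneity. Since $\mathrm E|2z|^2=4/3$, we have $\mathrm E\,r(s)^2\le16\bar b/3$.

To bound $e(s)$, consider the entire function

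$$f(\zeta)=\sum_i\operatorname{tr}\big(Q_i^{1-\zeta}S_i^\zeta S^{-\zeta}Q^\zeta\big).$$

It is bounded on the strip $0\le\operatorname{Re}\zeta\le1/2$. Also $f(0)=1$, and $f'(0)=-d_t$ by (13). Let $h=1-\operatorname{Re}f$.

On the line $\operatorname{Re}\zeta=0$ the last three factors are unitary, so $|f|\le\sum_i\operatorname{tr}Q_i=1$ and $h\ge0$. At $\zeta=z$, the value of $f$ is the inner product of the unit vectors $(Q_i^z)_i$ and $(K_iQ^z)_i$, so $h(z)=e(s)^2/2$. The Poisson formula for the strip now gives, for $0<x<1/2$,

$$h(x)\ge\int_{-\infty}^\infty\frac{\sin2\pi x}{\cosh2\pi s+\cos2\pi x}\cdot\frac{e(s)^2}2\,ds .$$

Divide by $x$ and let $x\downarrow0$. By Fatou's lemma, $\int e(s)^2\nu(s)\,ds\le d_t$. Averaging over $t$ and using (12), we get $\mathrm E\,e(\pm s)^2\le H/m$.

Minkowski's inequality applied to (15) now yields

$$\sqrt{2\,\mathrm E\,b(\sigma_\Lambda,\sigma_J)}\le2\sqrt{16\bar b/3}+2\sqrt{H/m},$$

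which is the claim. □
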